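\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\simp}{\mathcal{P}^{\circ}(\X)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gap}{\widehat{\mathcal{R}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Interaction rank of log-partition bounds]{The interaction rank needed to improve the separable log-partition bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

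\subjclass[2020]{Primary 62B11; Secondary 41A46, 15A03, 62F15, 94A17}
\keywords{Kullback--Leibler divergence; log-partition function; variational free energy; separability; approximate rank}

\begin{abstract}
Let $Q$ be a strictly positive trial distribution on $n\ge2$ points. Rubin showed that the variational free energy is the only bound on the log-partition function that is tight at the target and additively separable in the reference distribution and the log-weight. Its gap is the Kullback--Leibler divergence. We ask how far separability must be relaxed to shrink this gap. Allow $r$ further terms, each a function of the reference distribution times a function of the log-weight. For $0<\theta<1$, let $\rho_\theta(Q)$ be the least $r$ for which the gap at $Q$ can be kept between $0$ and $\theta$ times the divergence, for all reference distributions and all real log-weights. With $q=\min_xQ(x)$ and $L=\log(e/q)$, we prove
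\[
c\,\max\bigl\{q^{-2/3}L^{-1},\,e^{c\sqrt n}\bigr\}\ \le\ \rho_\theta(Q)\ \le\ q^{-2/3}L^{3}e^{C\sqrt n},
\]
where $c,C>0$ depend only on $\theta$. For fixed $\theta$ the rank is therefore $e^{\Theta(\sqrt n)}$ at the uniform distribution, and $q^{-2/3+o(1)}$ as $q\to0$ with $n$ fixed. No finite $r$ serves all $Q$ at once. The lower bounds assume no regularity. The functionals we construct are real-analytic in the model, but we show that no improvement by a fixed factor with finite $r$ is concave in the log-weight or given by a finite formula in real arithmetic, $\exp$, $\log$ and $\max$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\X$ have $n\ge2$ points, and write $\simp$ for the set of strictly positive probability distributions on it. A \emph{model} consists of a reference distribution $p\in\simp$ and a log-weight $u\in\R^\X$. Its log-partition function and its target are
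\[
\Psi_p(u)=\log\sum_xp(x)e^{u(x)},\qquad \pi_{p,u}=p\,e^{u-\Psi_p(u)}.
\]
For a trial distribution $Q\in\simp$, the variational free energy $F(Q;p,u)=D(Q\,\|\,p)-\E_Q[u]$ obeys
\begin{equation}\label{eq:identity}
\Psi_p(u)+F(Q;p,u)=D(Q\,\|\,\pi_{p,u}),
\end{equation}
where $D$ is the Kullback--Leibler divergence. Hence $-F\le\Psi_p(u)$. This is the evidence lower bound of Bayesian inference and the Gibbs--Bogoliubov bound of mean-field theory.

Rubin \cite[Theorem~4.2]{Rubin} proved that $F$ is the only functional of the form $A(Q,p)+B(Q,u)$ that majorizes $-\Psi_p(u)$ with equality at $Q=\pi_{p,u}$. He also observed that without this additive separability the gap can be any nonnegative function vanishing at the target. There is a natural scale between these extremes. Corrections to mean-field theory are commonly built from cumulants of $u+\log p-\log Q$ under $Q$ \cite{OpperSaad}. A cumulant is a polynomial in $u$ and $\log p$, so every truncated cumulant expansion has the form
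\begin{equation}\label{eq:Sr}
G(Q;p,u)=A(Q,p)+B(Q,u)+\sum_{j=1}^rA_j(Q,p)\,B_j(Q,u).
\end{equation}
How large must the number $r$ of interaction terms be before a better bound than $F$ exists?

Uniqueness is already lost at $r=1$, since one term can close the gap at a single reference distribution (Example~\ref{ex:one}). We therefore ask for an improvement that holds for every model: the gap should stay nonnegative and be at most a fixed fraction $\theta<1$ of $D(Q\,\|\,\pi_{p,u})$. As the log-weights are unbounded, it is not evident that any finite $r$ suffices.

Theorem~\ref{thm:main} shows that at each fixed $Q$ a finite $r$ does suffice, however small $\theta>0$ is. It also determines the least such number $\rho_\theta(Q)$, in the sense that
\[
\log\bigl(1+\rho_\theta(Q)\bigr)\asymp\sqrt n+\log\frac1q,\qquad q=\min_xQ(x),
\]
with constants depending only on $\theta$. For fixed $n$ and $\theta$ the exponent of $1/q$ is exactly $2/3$. In particular, a worst-case form of Rubin's theorem survives at every finite rank: no single bound of the form \eqref{eq:Sr} improves on $F$ by a fixed factor at all trial distributions. Theorem~\ref{thm:osc} shows that even at one trial distribution such an improvement must oscillate in $u$. This rules out every truncated cumulant expansion.

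\subsection*{Relation to prior work}
The closest work is \cite{Rubin}, which treats $r=0$. We use its parametrization of reference distributions by tilts of $Q$. Bounds tighter than $F$ are well known, for example the R\'enyi bounds \cite{LiTurner}. They take a logarithm after combining $p$ and $u$, and are not of the form \eqref{eq:Sr} (Example~\ref{ex:renyi}). We know of no earlier estimate of the rank needed for an improvement.

The problem amounts to approximating a log-sum-exp kernel by a kernel of low rank, with small relative error, on all of Euclidean space. Kernel approximation results such as \cite{AltschulerParrilo} concern additive error on bounded sets. Relative error at all scales appears in the embeddings of snowflaked metrics of Assouad \cite{Assouad}, Kahane \cite{Kahane} and Talagrand \cite{Talagrand}; see \cite{GottliebKrauthgamer,NaorRen} for later developments. Squared distances in those embeddings approximate $|s-t|$ with finite rank. We borrow Assouad's device of grouping scales by residue class. Our kernel is not symmetric, so we apply the device to iterated integrals in place of squared distances.

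Two further ingredients are borrowed. The exponent $\sqrt n$ goes back to the approximate degree of the OR function \cite{NisanSzegedy}. Our upper bound adapts the polynomial approximation behind that result, and our lower bound in $n$ is a reduction from the approximate rank of set disjointness \cite{Razborov,Sherstov}. To shorten Fourier representations we use Maurey's sampling argument \cite{Pisier} and Makovoz's stratified refinement \cite{Makovoz}. The variants we need are proved below.

\subsection*{Organization}
Notation is collected in Section~\ref{sec:setting} and the results are stated in Section~\ref{sec:statement}. Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:lemmas} supplies three approximation lemmas for the construction in Section~\ref{sec:upper}. Section~\ref{sec:sharp} tests the hypotheses on examples, and Section~\ref{sec:discussion} comments on scope.

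\section{Setting}\label{sec:setting}

For $Q\in\simp$ we write $Q_x=Q(x)$, $q=\min_xQ_x\le1/n$ and $L=\log(e/q)$. For a vector or scalar $w$, let $|w|$ be its maximum norm and put
\[
m(w)=\min\{|w|,|w|^2\}.
\]
A vector $w\in\R^\X$ is \emph{centered} if $\E_Q[w]=0$. The \emph{rank} of a kernel $M(u,a)$ is the least number of products $f(u)g(a)$ that sum to it. The real part of a complex kernel of rank $R$ has real rank at most $2R$.

Following \cite[Section~5]{Rubin}, set
\[
p_a=\frac{Qe^{-a}}{\E_Q[e^{-a}]},\qquad K(w)=\log\E_Q[e^w]-\E_Q[w].
\]
Each $p\in\simp$ equals $p_a$ for exactly one centered $a$. The function $K$ is convex and invariant under adding constants to $w$, and
\begin{equation}\label{eq:DK}
D(Q\,\|\,\pi_{p_a,u})=K(u-a).
\end{equation}

\begin{lemma}\label{lem:K}
Let $\phi(s)=e^s-1-s$, and let $w$ be centered, with negative part $w_-$. Then
\begin{gather*}
e^{K(w)}-1=\sum_xQ_x\phi(w_x),\qquad \max_x\,(w_x+\log Q_x)\le K(w)\le\max_xw_x,\\
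\E_Q[w_-]\le K(w)+1,\qquad \tfrac14\,q\,m(w)\le K(w)\le m(w).
\end{gather*}
\end{lemma}

\begin{proof}
The first line follows from $e^{K(w)}=\sum_xQ_xe^{w_x}$. By Jensen's inequality,
\[
\E_Q[w_-]=\E_Q[w_+]\le\log\E_Q[e^{w_+}]\le\log(1+e^{K(w)})\le K(w)+1.
\]
On $[-1,1]$ we have $s^2/3\le\phi(s)\le s^2$. For $|w|\le1$ this gives $q|w|^2/4\le\log(1+q|w|^2/3)\le K(w)\le|w|^2$. For $|w|>1$, convexity gives $K(w)\ge|w|\,K(w/|w|)\ge q|w|/4$, and $K(w)\le|w|$ by the first line.
\end{proof}

\section{Hypotheses and statement}\label{sec:statement}

The \emph{gap} of a real function $G(Q;p,u)$ is $\gap(Q;p,u)=\Psi_p(u)+G(Q;p,u)$. We consider two conditions, for an integer $r\ge0$ and a number $\theta\in(0,1)$.

\begin{itemize}
\item[(S$_r$)] \textbf{At most $r$ interactions.} $G$ has the form \eqref{eq:Sr}, with arbitrary real functions $A,B,A_j,B_j$.
\item[(I$_\theta$)] \textbf{Improvement at $Q$.} For every model $(p,u)$,
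\[
0\le\gap(Q;p,u)\le\theta\,D(Q\,\|\,\pi_{p,u}).
\]
\end{itemize}

Condition (S$_0$) is the separability hypothesis of \cite{Rubin}. Condition (I$_\theta$) implies the other two hypotheses of that paper, nonnegativity and tightness, at the given $Q$.

\begin{definition}[Interaction rank]
Let $\rho_\theta(Q)$ be the least $r$ such that some $G$ satisfies (S$_r$) and satisfies (I$_\theta$) at $Q$.
\end{definition}

\begin{theorem}\label{thm:main}
For every $\theta\in(0,1)$ there are $c,C>0$ such that, for all $n\ge2$ and all $Q\in\simp$,
\[
c\,\max\bigl\{q^{-2/3}L^{-1},\ e^{c\sqrt n}\bigr\}\ \le\ \rho_\theta(Q)\ \le\ q^{-2/3}L^3e^{C\sqrt n}.
\]
In the upper bound, $G(Q;p,u)$ may be taken real-analytic in $(p,u)$.
\end{theorem}

\begin{corollary}\label{cor:class}
Fix $\X$, a number $\theta\in(0,1)$ and a nonempty class $\mathcal Q\subset\simp$. There is a $G$ that satisfies (S$_r$) for some finite $r$, and (I$_\theta$) at every $Q\in\mathcal Q$, if and only if $\inf_{Q\in\mathcal Q}\min_xQ_x>0$.
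\end{corollary}

\begin{proof}
Condition (S$_r$) does not link different values of $Q$. Such a $G$ therefore exists exactly when $\rho_\theta$ is bounded on $\mathcal Q$. Apply Theorem~\ref{thm:main}.
\end{proof}

For a sequence $v$, write $\Delta^2v(j)=v(j+1)-2v(j)+v(j-1)$. Sign changes are counted after deleting zeros. The indicator vector of $U\subset\X$ is $\one_U$.

\begin{theorem}\label{thm:osc}
Let $G$ satisfy (S$_r$) for some finite $r$, and (I$_\theta$) at $Q$ for some $\theta\in(0,1)$. Fix $x\in\X$. There is $c>0$ such that, for every sufficiently large $N$, there is a $p\in\simp$ for which the second differences of
\[
j\longmapsto G(Q;p,j\one_{\{x\}}),\qquad j=0,\dots,N,
\]
change sign at least $c\sqrt N$ times. Consequently $G(Q;p,\cdot)$ is not concave for some $p$. Moreover, $(p,u)\mapsto G(Q;p,u)$ is not given by a finite formula in real constants, arithmetic operations, $\exp$, $\log$ and $\max$.
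\end{theorem}

\section{Proof of the lower bounds}\label{sec:lower}

We use the following known fact about set disjointness. There is an absolute $c_0>0$ such that every real matrix within $1/12$, entrywise, of $[\one\{U\cap V=\emptyset\}]_{U,V\subset\{1,\dots,d\}}$ satisfies
\begin{equation}\label{eq:disj}
\operatorname{rank}\ \ge\ c_0\,2^{c_0\sqrt d}.
\end{equation}
This goes back to \cite{Razborov}. It follows from \cite[Theorem~1.4]{Sherstov} applied to the OR function, whose pattern matrices are submatrices of the disjointness matrix, together with \cite{NisanSzegedy}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $G$ satisfy (S$_r$), and (I$_\theta$) at $Q$. Put $\delta=1-\theta$ and $R=r+2$.

\smallskip
\emph{Step 1: reduction to a kernel.} Define $M(u,a)=F(Q;p_a,u)-G(Q;p_a,u)$. By \eqref{eq:identity} and \eqref{eq:DK},
\begin{equation}\label{eq:M}
\operatorname{rank}M\le R,\qquad \delta K(u-a)\le M(u,a)\le K(u-a)\quad(u,a\in\R^\X).
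\end{equation}
Also $r\ge1$. Otherwise, replacing $G$ by $F$ at all other trial distributions would contradict Rubin's theorem as quoted in Section~\ref{sec:intro}. Hence $r\ge(r+3)/4$, and it suffices to bound $r+3$ from below.

\smallskip
\emph{Step 2: a rare point gives a nearly triangular matrix.} Choose $x$ with $Q_x=q$, and let
\[
k(s)=K(s\one_{\{x\}})=\log(1-q+qe^s)-qs.
\]
Then $0\le k(s)\le q|s|$ for $s\le0$, and $s/2-\log(1/q)\le k(s)\le s$ for $s\ge0$. Put $h=4\log(1/q)$ and $N=\lfloor(\delta/(16q))^{2/3}\rfloor$. We claim that
\begin{equation}\label{eq:N}
N+1\le2R\log_2(1/q).
\end{equation}
This is clear if $N<2R$, so assume $N\ge2R$. The matrix
\[
Z_{jl}=h^{-1}M\bigl((j+1)h\one_{\{x\}},\,lh\one_{\{x\}}\bigr),\qquad1\le j,l\le N,
\]
has rank at most $R$. Its entries lie in $[0,N]$, its diagonal entries are at least $\delta/4$, and its entries with $j<l$ are at most $qN$. Let $T$ be obtained by setting the entries with $j<l$ to zero, and let $\sigma_1\ge\dots\ge\sigma_N$ be the singular values of $T$. Then $\det T\ge(\delta/4)^N$ and $\sigma_1\le N^2$. By the Eckart--Young theorem,
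\[
\sum_{j>R}\sigma_j^2\le\|T-Z\|_{\mathrm F}^2\le q^2N^4.
\]
Since $N-R\ge N/2$, the geometric mean of $\sigma_{R+1},\dots,\sigma_N$ is at most $\sqrt2\,qN^{3/2}\le\delta/8$. Therefore $(\delta/4)^N\le N^{2R}(\delta/8)^{N-R}$, that is,
\[
2^N\le(8N^2/\delta)^R\le q^{-4R/3}.
\]
As $R\ge2$ and $q\le1/2$, this proves \eqref{eq:N}. By the choice of $N$ we obtain
\begin{equation}\label{eq:explicit}
1-\theta\ \le\ 46\,q\,\bigl((r+2)\log_2(1/q)\bigr)^{3/2},
\end{equation}
which gives the first lower bound.

\smallskip
\emph{Step 3: many points encode disjointness.} Put $\gamma=\delta/100$, and let $I$ consist of the $d=\lfloor\gamma n\rfloor$ points of least probability. Then $Q(I)\le\gamma$ and $I\ne\X$. For $U,V\subset I$,
\[
t^{-1}K(t\one_U-t\one_V)\longrightarrow\one\{U\not\subset V\}-Q(U)+Q(V)\qquad(t\to\infty).
\]
Fix $t$ so large that the left side is within $2\gamma$ of $\one\{U\not\subset V\}$ for all $U,V$. By \eqref{eq:M}, the number $Y_{UV}=M(t\one_U,t\one_V)/(2t)$ lies in $[0,\gamma]$ if $U\subset V$, and in $[0.49\,\delta,1]$ otherwise.

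Let $b=\lceil6/\delta\rceil\le7/\delta$. Then $(1-Y_{UV})^b$ lies in $[0.93,1]$ in the first case and in $[0,e^{-2.94}]$ in the second. After replacing $V$ by $I\setminus V$, the matrix of these numbers is within $1/12$ of the disjointness matrix. Rank is submultiplicative under entrywise products, so \eqref{eq:disj} gives $(r+3)^b\ge c_02^{c_0\sqrt d}$. Since $\sqrt d\ge\sqrt{\gamma n}-1$, the second lower bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:osc}]
Keep $M$, $R$ and $\delta$ as in \eqref{eq:M}. For $1\le l<N$ define
\[
v_l(j)=M(j\one_{\{x\}},l\one_{\{x\}}),\qquad0\le j\le N.
\]
These sequences take values in $[0,N]$ and span a space of dimension at most $R$. Since $v_l(l)=0$,
\[
\Delta^2v_l(l)\ge\kappa:=\delta\bigl(K(\one_{\{x\}})+K(-\one_{\{x\}})\bigr)>0.
\]
As in Auerbach's lemma, choose from the $v_l$ a basis of their span of maximal volume. By Cramer's rule, every $v_l$ has coefficients in $[-1,1]$ in this basis. Hence for each $l$ some basis vector $v$ has $|\Delta^2v(l)|\ge\kappa/R$. One basis vector $v$ serves for at least $(N-1)/R$ values of $l$. Call these values marked.

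Suppose $\Delta^2v\ge0$ on an interval containing $2k+1$ marked points. The forward differences of $v$ are nondecreasing there, and rise by at least $\kappa/R$ at each marked point. Start at the middle marked point, and move right if its forward difference is nonnegative and left otherwise. Along the way $v$ increases by at least $(1+\dots+k)\kappa/R$. Hence $k\le\sqrt{2RN/\kappa}$. The same argument applies to $-v$ where $\Delta^2v\le0$. So if $\Delta^2v$ has $s$ sign changes, then
\[
(N-1)/R\le(s+1)\bigl(2\sqrt{2RN/\kappa}+2\bigr).
\]
Because $F$ is affine in $u$, the sequence $-\Delta^2v$ is the second difference of $j\mapsto G(Q;p,j\one_{\{x\}})$ for the reference distribution $p$ belonging to $v$. This proves the first assertion and excludes concavity.

A function given by a formula of the stated kind is definable in the real exponential field, which is o-minimal \cite{Wilkie}. In an o-minimal structure, the members of a definable family of subsets of $\R$ have a bounded number of connected components \cite[Chapter~3]{vdDries}. Apply this to the family, indexed by $p$, of sets of real $j$ where the second difference is positive. The number of sign changes would then be bounded independently of $p$ and $N$, a contradiction.
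\end{proof}

\section{Three approximation lemmas}\label{sec:lemmas}

If $f(w)=\int e^{i\langle\xi,w\rangle}\,d\mu(\xi)$ for a complex measure $\mu$ on $\R^d$, put
\[
\|f\|=\int(1+\|\xi\|_1)^4\,d|\mu|(\xi).
\]
This norm is submultiplicative and translation invariant. It does not increase under taking real parts, or under $f\mapsto f(\cdot/t)$ for $t\ge1$. It bounds $f$, the Lipschitz constant of $f$, and the partial derivatives of order at most four. For $f\in C_c^\infty(\R)$, the inequalities $|\widehat f(\xi)|\le|\xi|^{-k}\|f^{(k)}\|_{L^1}$ with $k=0,2,6$ give
\begin{equation}\label{eq:norm}
\|f\|\le C\bigl(\|f\|_{L^1}^{1/2}\|f''\|_{L^1}^{1/2}+\|f^{(6)}\|_{L^1}\bigr).
\end{equation}
A \emph{trigonometric sum with $N$ terms} is a function $P(w)=\sum_\xi c_\xi e^{i\langle\xi,w\rangle}$ with at most $N$ real frequency vectors $\xi$. The kernel $P(u-a)$ then has rank at most $N$.

\begin{lemma}[Sampling]\label{lem:sample}
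Let $N\ge2$ be an integer and $T\ge2$. The following hold with an absolute constant $C$.
\begin{enumerate}
\item[(a)] If $f:\R^d\to\R$ has finite norm, there is a real trigonometric sum $\tilde f$ with $2N$ terms such that $\|\tilde f\|\le\|f\|$ and
\[
|\tilde f(w)-f(w)|\le C\|f\|\sqrt{d\log(NT)/N}\qquad(|w|\le T).
\]
\item[(b)] If $f\in C_c^\infty(\R)$ is real and $f(0)=f'(0)=0$, there is a real trigonometric sum $\tilde f$ with $CN$ terms such that $\|\tilde f\|\le C\|f\|$ and
\[
|\tilde f(t)-f(t)|\le C\|f\|\,N^{-3/2}\sqrt{\log(NT)}\;m(t)\qquad(|t|\le T).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Draw $\xi$ from the probability measure proportional to $(1+\|\xi\|_1)^4|\mu|$. This expresses $f$ as the mean of a random one-term sum of norm $\|f\|$. Average $N$ independent copies. By Hoeffding's inequality and a union bound, the estimate holds with positive probability on a $1/N$-net of the cube with at most $(3NT)^d$ points. The Lipschitz bound extends it to the cube. Take real parts.

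(b) Put
\[
a_\xi(t)=\frac{e^{i\xi t}-1-i\xi\sin t}{(1+\xi^2)^2},\qquad d\nu=(1+\xi^2)^2\,d\mu.
\]
Since $f(0)=f'(0)=0$, we have $f=\int a_\xi\,d\nu(\xi)$. The measure $\nu$ has a density and total variation at most $\|f\|$. Splitting it into four positive parts, we need only approximate $\int a_\xi\,d\nu$ for $\nu\ge0$.

We have $\|a_\xi\|\le C$ and $a_\xi(0)=a_\xi'(0)=0$. Hence $a_\xi/m$ is $C$-Lipschitz: on $|t|\le1$ it equals $\int_0^1(1-s)a_\xi''(st)\,ds$, and elsewhere it equals $a_\xi(t)/|t|$. The numerator of $a_\xi(t)$ vanishes at $\xi=0$, and its $\xi$-derivative has modulus $|te^{i\xi t}-\sin t|\le2(1+|\xi|)m(t)$. Thus
\begin{equation}\label{eq:dxi}
|\partial_\xi a_\xi(t)|\le\frac{C\,m(t)}{1+\xi^2}.
\end{equation}

Partition $\R$ into at most $2N$ intervals $I$, each with $\nu(I)\le\|f\|/N$ and $\int_I(1+\xi^2)^{-1}d\xi\le\pi/N$. In each interval of positive mass draw $\xi_I$ from the normalized restriction of $\nu$, independently. The sum $\sum_I\nu(I)a_{\xi_I}$ has the required mean and has norm at most $C\|f\|$. By \eqref{eq:dxi}, for fixed $t\ne0$ each variable $\nu(I)a_{\xi_I}(t)/m(t)$ ranges over a set of diameter at most $C\|f\|N^{-2}$. By Hoeffding's inequality, their sum deviates from its mean by more than $\lambda\|f\|N^{-3/2}$ with probability at most $4e^{-c\lambda^2}$. Take $\lambda=C\sqrt{\log(NT)}$ and a union bound over an $N^{-2}$-net of $[-T,T]$. The Lipschitz property extends the estimate to the whole interval. Recombine the four parts and take the real part.
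\end{proof}

The next lemma treats a saturating function of a sum of $n$ one-variable functions. We factor it so that only the sum itself has to be approximated accurately. This keeps the power of the accuracy independent of $n$.

\begin{lemma}[Saturated sums]\label{lem:block}
Let $g$ be smooth on $[0,\infty)$ and eventually constant, with $g(0)=0$ and $g(s)\ge\frac12\min\{1,s\}$. For $x\in\X$ let $z_x\in C_c^\infty(\R)$ satisfy $z_x\ge0$, $z_x(0)=0$ and $\|z_x\|\le B$, where $B\ge1$. Put
\[
\Phi(w)=g\Bigl(\sum_xz_x(w_x)\Bigr).
\]
Let $\eps,\eta\in(0,1/2)$ and $\ell=\log(e/\eta)$. There is a real trigonometric sum $P$ with $\eta^{-2/3}\ell^{4/3}e^{C\sqrt n}$ terms such that $\|P\|\le e^{C\sqrt n}$ and
\begin{equation}\label{eq:block}
|P(w)-\Phi(w)|\le\eps\Phi(w)+\eta\,m(w)\qquad\text{for all }w\in\R^\X.
\end{equation}
In particular, $P(0)=0$ and $\nabla P(0)=0$. The constant $C$ depends only on $g$, $B$ and $\eps$.
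\end{lemma}

\begin{proof}
Put $b=nB$ and $S(w)=\sum_xz_x(w_x)$, so that $0\le S\le b$ and $\|S\|\le b$.

\smallskip
\emph{Step 1: a polynomial of degree $O(\sqrt n)$.} The function $f(\vartheta)=g(b\sin^2(\vartheta/2))$ is even and $2\pi$-periodic. Since $y\mapsto g(y^2)$ has bounded derivatives, $|f^{(k)}|\le Cb^{k/2}$ for $k\le3$. For each $d\ge1$ the Jackson kernel provides a nonnegative even trigonometric polynomial of degree at most $d$, with integral one and first absolute moment $O(1/d)$ on $[-\pi,\pi]$ \cite[Chapter~7]{DeVoreLorentz}. Let $f_d$ be its convolution with $f$. The error $E=f_d-f$ is even, with $|E|\le C\sqrt b/d$ and $|E''|\le Cb^{3/2}/d$. Therefore
\[
|E(\vartheta)-E(0)|\le C\,\frac{\sqrt b}{d}\,\min\{1,b\vartheta^2\}.
\]
Now $f_d-f_d(0)$ is a polynomial of degree at most $d$ in $s=b\sin^2(\vartheta/2)$, and it vanishes at $s=0$. Write it as $s\,\psi(s)$. Since $b\vartheta^2\le\pi^2s$ on $[-\pi,\pi]$, a choice of $d\le C\sqrt n$ gives
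\begin{equation}\label{eq:poly}
|s\,\psi(s)-g(s)|\le\tfrac\eps4\min\{1,s\}\qquad(0\le s\le b).
\end{equation}

In particular $|\psi|\le C$ on $[0,b]$. So the coefficients of $\psi$ in the Chebyshev basis $T_k(1-2s/b)$, $k<d$, are bounded. We have $\|1-2S/b\|\le3$, and the Chebyshev recurrence gives $\|T_k(1-2S/b)\|\le7^k$. Thus $V=\psi\circ S$ satisfies $|V|\le C$ and $\|V\|\le e^{C\sqrt n}$.

\smallskip
\emph{Step 2: sampling the two factors.} We take $P=\tilde S\tilde V$. Here $\tilde V$ comes from Lemma~\ref{lem:sample}(a), and $\tilde S(w)=\sum_x\tilde z_x(w_x)$ comes from Lemma~\ref{lem:sample}(b), which applies because $z_x\ge0=z_x(0)$. Whatever values of $N$ and $T$ are used, $\|P\|+\sup g\le e^{C_1\sqrt n}$ for a fixed $C_1\ge1$. Take $T=e^{C_1\sqrt n}/\eta$. Then \eqref{eq:block} holds automatically for $|w|>T$, and $\log T\le C\sqrt n\,\ell$.

With $C'$ large, use $N=\lceil\ell e^{C'\sqrt n}\rceil$ in (a). On $|w|\le T$ this gives $|\tilde V-V|\le\eps/(4b)$, and hence $|\tilde V|\le C_2$. Use $N=\lceil\eta^{-2/3}\ell^{1/3}e^{C'\sqrt n}\rceil$ in (b) for each $x$. On the same cube this gives $|\tilde S-S|\le\eta\,m/C_2$. By \eqref{eq:poly},
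\[
|P-\Phi|\le|\tilde S-S|\,|\tilde V|+S\,|\tilde V-V|+|SV-g(S)|\le\eta\,m+\tfrac\eps2\min\{1,S\}\le\eta\,m+\eps\Phi.
\]
The number of terms of $P$ is at most the product of the numbers for $\tilde S$ and $\tilde V$, as claimed. Finally $\Phi(w)=O(|w|^2)$ near zero, so \eqref{eq:block} gives $P(w)=O(|w|^2)$.
\end{proof}

The last lemma compresses infinitely many scales into finite rank. Define
\[
W(v)=\sum_{k\ge0}2^k\bigl(e^{iv/2^k}-1-iv/2^k\bigr),\qquad v\in\R.
\]

\begin{lemma}[Grouping scales]\label{lem:scales}
For every integer $h\ge1$ there is a complex-valued real-analytic kernel $W_h$ on $\R\times\R$, of rank at most $h+2$, such that
\[
|W_h(s,t)-W(s-t)|\le C\,2^{-h/4}\,m(s-t),
\]
where $C$ is absolute.
\end{lemma}

\begin{proof}
Let $e_k(z)=2^{k/2}(e^{iz/2^k}-1)$ for $k\ge0$. For $0\le j<h$ let $f_j=\sum_{k\equiv j\ (\mathrm{mod}\ h)}e_k$. These series converge locally uniformly on $\mathbb C$. Define
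\[
W_h(s,t)=-\sum_{j=0}^{h-1}\int_t^s\overline{\bigl(f_j(z)-f_j(t)\bigr)}\,f_j'(z)\,dz.
\]
This is $\sum_j\overline{f_j(t)}f_j(s)$ plus a function of $s$ and a function of $t$. It is real-analytic and has rank at most $h+2$.

Put $v=s-t$. Expanding gives $W_h=-\sum_{k\equiv l}I_{kl}$, where, with $\alpha=2^{-k}$ and $\beta=2^{-l}$,
\[
I_{kl}=\int_t^s\overline{\bigl(e_k(z)-e_k(t)\bigr)}\,e_l'(z)\,dz
=2^{(k+l)/2}e^{i(\beta-\alpha)t}\,i\beta\int_0^v(e^{-i\alpha y}-1)e^{i\beta y}\,dy.
\]
The diagonal terms give $-\sum_kI_{kk}=W(v)$.

For the other terms put $b_k=2^{k/2}\min\{1,2^{-k}|v|\}$. If $k<l$, then $\alpha\ge2\beta$. The modulus of $\beta$ times the last integral is then at most $\beta|v|\min\{2,\alpha|v|\}$, and also at most $2\beta/(\alpha-\beta)+2\le4$. Hence $|I_{kl}|\le4b_kb_l$. Integration by parts gives
\[
I_{kl}+\overline{I_{lk}}=\overline{\bigl(e_k(s)-e_k(t)\bigr)}\,\bigl(e_l(s)-e_l(t)\bigr),
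\]
and $|e_k(s)-e_k(t)|\le2b_k$. So $|I_{kl}|\le8b_kb_l$ whenever $k\ne l$.

With $k_0=\log_2\max\{1,|v|\}$ we have $b_k=m(v)^{1/2}2^{-|k-k_0|/2}$. Distinct congruent indices differ by at least $h$, so the error is at most
\[
8\sum_{|k-l|\ge h}b_kb_l\le8\,m(v)\,2^{-h/4}\Bigl(\sum_k2^{-|k-k_0|/4}\Bigr)^2\le C\,2^{-h/4}m(v).\qedhere
\]
\end{proof}

\section{Proof of the upper bound}\label{sec:upper}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Put $\eps=1/\lceil50/\theta\rceil$. In this proof constants depend only on $\theta$. The vectors $u$, $a$ and $w=u-a$ are centered, and $K$ stands for $K(w)$.

\smallskip
\emph{Step 1: building blocks.} Fix smooth functions, depending only on $\eps$, as follows.
\begin{itemize}
\item $\chi\in C_c^\infty(\R)$ has $0\le\chi(y)\le y$ for $y\ge0$, and $\chi(y)=y$ for $0\le y\le\exp(\eps^{-3})$.
\item $\zeta\in C_c^\infty(\R)$ is nonnegative, vanishes on $(-\infty,1]$, and equals $1$ on $[1+\eps,2/\eps]$.
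\item $g_0$ is nondecreasing on $[0,\infty)$, eventually constant, and at most $\eps^{-2}+1$. It equals $\log(1+s)$ whenever $\log(1+s)\le\eps^{-2}$.
\item $g_1$ satisfies $\frac12\min\{1,s\}\le g_1(s)\le\min\{1,2s\}$ on $[0,\infty)$, and equals $1$ on $[1,\infty)$.
\end{itemize}
For $j\ge0$ define levels $t_j=2^{\eps j}\eps^{-2}$ and weights $\lambda_j=t_{j+1}-t_j\le\eps t_j$. Let $J$ be the first index with $t_J\ge L/\eps$. Then $J\le CL$ and $t_J\le CL$. Set
\begin{align*}
\Phi_*(w)&=g_0\Bigl(\sum_x\chi\bigl(Q_x\phi(w_x)\bigr)\Bigr),\qquad \Phi(w)=g_1\Bigl(\sum_x\zeta(w_x)\Bigr),\\
\Phi_j(w)&=g_1\Bigl(\sum_x\Bigl[\zeta\Bigl(\frac{w_x+\log Q_x}{t_j}\Bigr)+\chi\bigl(e^{-(1+\eps)t_j}Q_x\phi(w_x)\bigr)\Bigr]\Bigr)\qquad(j<J),\\
\Phi_j(w)&=\Phi(w/t_j)\qquad(j\ge J).
\end{align*}

Lemma~\ref{lem:block} applies to $\Phi_*$, to $\Phi$, and to $\Phi_j$ for $j<J$, with $B$ depending only on $\eps$. For the terms involving $\zeta$ this follows from the behaviour of the norm under translation and dilation. It remains to bound the norm of $f(s)=\chi(\gamma\phi(s))$ uniformly in $\gamma\in(0,1]$.

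On the support of $f$ we have $s\ge-C/\gamma$ and $\gamma e^s\le C$. Let $\omega$ be a fixed smooth function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $s\ge0$ in the support, the chain rule gives $|f^{(k)}(s)|\le C\gamma e^s$ for $0\le k\le6$. So $(1-\omega)f$ and its first six derivatives have $L^1$ norm at most $C$. For $s\le0$ and $2\le k\le6$ the chain rule gives $|f^{(k)}(s)|\le C(\gamma^2+\gamma e^s)$. So $\|(\omega f)^{(k)}\|_{L^1}\le C\gamma$ for these $k$, while $\|\omega f\|_{L^1}\le C/\gamma$. Applying \eqref{eq:norm} to the two pieces gives $\|f\|\le C$.

\smallskip
\emph{Step 2: the blocks detect the levels of $K$.} We have $0\le\Phi_j\le1$. Writing $t=t_j$, we claim that
\begin{equation}\label{eq:levels}
\Phi_j(w)\le2Ke^{-\eps t}\ \text{ if }K\le(1-\eps)t,\qquad
\Phi_j(w)=1\ \text{ if }(1+2\eps)t\le K\le t/\eps.
\end{equation}
We use Lemma~\ref{lem:K} throughout. If $j\ge J$, then $K\le\max_xw_x\le K+\eps t$, and both claims follow from the choice of $\zeta$.

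Let $j<J$, and put $v_x=w_x+\log Q_x\le K$. If $K\le(1-\eps)t$, the $\zeta$ terms vanish and the $\chi$ terms sum to at most $e^{-(1+\eps)t}(e^K-1)\le Ke^{-\eps t}$. Now let $(1+2\eps)t\le K\le t/\eps$. If some $v_x\ge(1+\eps)t$, its $\zeta$ term equals $1$. Otherwise, for every $x$,
\[
Q_x\phi(w_x)\le e^{v_x}+\E_Q[w_-]\le e^{(1+\eps)t}+K+1\le(2+1/\eps)e^{(1+\eps)t}.
\]
Then $\chi$ acts as the identity in every term, and the $\chi$ terms sum to $e^{-(1+\eps)t}(e^K-1)\ge e^{\eps t}-1\ge1$. This proves \eqref{eq:levels}.

Next we show that
\begin{equation}\label{eq:H}
H:=\Phi_*+\sum_{j\ge0}\lambda_j\Phi_j\quad\text{satisfies}\quad|H(w)-K|\le17\eps K.
\end{equation}
If $K\le\eps^{-3}$ then $\Phi_*(w)=g_0(e^K-1)$, and in all cases $0\le\Phi_*\le t_0+1$. Hence $|\Phi_*(w)-\min\{K,t_0\}|\le\eps K$.

The sum over $j$ is the integral over $[t_0,\infty)$ of the step function equal to $\Phi_j(w)$ on $[t_j,t_{j+1})$. By \eqref{eq:levels}, this function equals $1$ for $2\eps K\le t\le K/(1+2\eps)$, and is at most $2Ke^{-\eps t/2}$ for $t\ge(1+3\eps)K$. The remaining values of $t$ have measure at most $7\eps K$. So the integral differs from $(K-t_0)_+$ by at most
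\[
7\eps K+\frac4\eps e^{-1/(2\eps)}K\le16\eps K,
\]
which proves \eqref{eq:H}.

\smallskip
\emph{Step 3: passage to trigonometric sums.} Let $\eta=q/(C_3\sqrt n\,L)$, with $C_3$ large. Since $n\le1/q$, we have $\log(1/\eta)\le\log C_3+3L$. Lemma~\ref{lem:block} gives approximants $P_*$, $P$ and $P_j$ for $j<J$. Each has norm at most $e^{C\sqrt n}$, with $C$ independent of $C_3$. For $j\ge J$ put $P_j(w)=P(w/t_j)$, and let
\[
\tilde H=P_*+\sum_{j\ge0}\lambda_jP_j.
\]

The relative errors in \eqref{eq:block} sum to $\eps H\le2\eps K$. The additive errors of $P_*$ and of the $P_j$ with $j<J$ sum to at most $CL\eta\,m(w)$. For the remaining indices let $\mathcal J=\{J,\dots,J+\eps^{-1}-1\}$. We have $t_{j+k/\eps}=2^kt_j$ and $\lambda_{j+k/\eps}=2^k\lambda_j$. Also $t\,m(w/t)\le m(w)$ for $t\ge1$, so
\begin{equation}\label{eq:weights}
\sum_{j\in\mathcal J}\lambda_j\,m(w/t_j)\le m(w).
\end{equation}
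The error of $P$ never exceeds $B'=1+\|P\|$, and for every vector $v$,
\[
\sum_{k\ge0}2^k\min\{\eta\,m(v/2^k),B'\}\le\eta\bigl(5+\log_2(B'/\eta)\bigr)m(v).
\]
For $|v|\le1$ this is a geometric series. For $|v|>1$, the terms with $2^k\ge|v|$ and those with $2^k\le\eta|v|/B'$ each sum to at most $2\eta|v|$. At most $1+\log_2(B'/\eta)$ terms remain, and each is at most $\eta|v|$.

By \eqref{eq:weights}, the additive errors therefore total at most $C\eta\bigl(L+\sqrt n+\log(1/\eta)\bigr)m(w)$. Fix $C_3$ so large that this is at most $\eps q\,m(w)/4$, and hence at most $\eps K$ by Lemma~\ref{lem:K}. With \eqref{eq:H} we obtain
\begin{equation}\label{eq:Htilde}
|\tilde H(w)-K|\le20\eps K.
\end{equation}
For this $\eta$, each approximant has at most $q^{-2/3}L^2e^{C\sqrt n}$ terms.

\smallskip
\emph{Step 4: passage to finite rank.} Write $P(v)=\sum_\xi c_\xi e^{i\langle\xi,v\rangle}$. Since $P$ and its gradient vanish at zero, $\sum_\xi c_\xi=0$ and $\sum_\xi c_\xi\xi=0$. Therefore
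\[
\sum_{j\ge J}\lambda_jP_j(w)=\sum_{j\in\mathcal J}\lambda_j\sum_\xi c_\xi\,W\bigl(\langle\xi,w\rangle/t_j\bigr).
\]
Define
\[
\tilde M(u,a)=P_*(w)+\sum_{j<J}\lambda_jP_j(w)+\operatorname{Re}\sum_{j\in\mathcal J}\lambda_j\sum_\xi c_\xi\,W_h\Bigl(\frac{\langle\xi,u\rangle}{t_j},\frac{\langle\xi,a\rangle}{t_j}\Bigr).
\]
We have $m(\langle\xi,v\rangle)\le(1+\|\xi\|_1)^2m(v)$. Lemma~\ref{lem:scales} and \eqref{eq:weights} thus give
\[
|\tilde M(u,a)-\tilde H(w)|\le C\,2^{-h/4}\|P\|\,m(w).
\]
By Lemma~\ref{lem:K} this is at most $\eps K$ for a suitable $h\le C(\sqrt n+L)$. By \eqref{eq:Htilde}, $|\tilde M(u,a)-K|\le21\eps K$. The kernel $\tilde M$ is real-analytic, and its real rank is at most
\[
2\bigl(1+J+(h+2)/\eps\bigr)\,q^{-2/3}L^2e^{C\sqrt n}\le q^{-2/3}L^3e^{C'\sqrt n}.
\]

\smallskip
\emph{Step 5: conclusion.} The kernel $M=\tilde M/(1+21\eps)$ satisfies $(1-42\eps)K\le M\le K$. For centered $a$ and an arbitrary log-weight $u$, put
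\[
G(Q;p_a,u)=F(Q;p_a,u)-M\bigl(u-\E_Q[u]\one_\X,\,a\bigr),
\]
and let $G=F$ at all other trial distributions. Then $G$ satisfies (S$_r$) with $r=\operatorname{rank}M$. By \eqref{eq:identity} and \eqref{eq:DK}, its gap at $Q$ is $K-M$. This lies in $[0,\theta K]$ because $42\eps\le\theta$.
\end{proof}

\section{Sharpness of the hypotheses}\label{sec:sharp}

\begin{example}[The factor $\theta$ must be less than one]\label{ex:one}
Let $G=F-\one\{p=Q\}\,D(Q\,\|\,\pi_{Q,u})$. Its gap is zero when $p=Q$ and is $D(Q\,\|\,\pi_{p,u})$ otherwise. So $G$ satisfies (S$_1$), is tight at the target, is never worse than $F$, and is sometimes better. The uniqueness statement of \cite{Rubin} does not extend to $r=1$.
\end{example}

\begin{example}[The gap must be controlled from below]
Let
\[
G(Q;p,u)=F(Q;p,u)-q^{-1}\operatorname{Var}_Q(u+\log p-\log Q).
\]
Expanding the variance shows that $G$ satisfies (S$_n$). For centered $w$, Lemma~\ref{lem:K} gives $q^{-1}\operatorname{Var}_Q(w)\ge|w|^2\ge K(w)$. So at every $Q$ the gap is nonpositive, and it vanishes at the target. The lower bounds fail if the first inequality in (I$_\theta$) is dropped.
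\end{example}

\begin{example}[Finite rank is needed in Theorem~\ref{thm:osc}]\label{ex:renyi}
For $0<s<1$ consider the R\'enyi functional \cite{LiTurner}
\[
G(Q;p,u)=-s^{-1}\log\E_Q\bigl[(pe^u/Q)^s\bigr].
\]
It is concave in $u$ and given by a finite formula. With $p=p_a$ and $w$ the centering of $u-a$, its gap is $K(w)-K(sw)/s\ge0$. This is the R\'enyi divergence of order $1-s$ of $Q$ from the target. By Lemma~\ref{lem:K},
\[
K(sw)/s\ge qs\,m(w)/4\ge qsK(w)/4,
\]
so (I$_\theta$) holds at $Q$ with $\theta=1-qs/4$. Theorem~\ref{thm:osc} shows that $G$ satisfies (S$_r$) for no finite $r$. For orders in $(0,1)$, the exclusion of R\'enyi residuals in \cite[Corollary~4.3]{Rubin} thus persists at every finite rank.
\end{example}

\section{Discussion}\label{sec:discussion}

\begin{remark}[What remains of uniqueness]
Let $G$ satisfy (S$_r$) and have nonnegative gap. By \eqref{eq:explicit}, at every $Q$,
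\[
\sup_{(p,u):\ \pi_{p,u}\ne Q}\ \frac{\gap(Q;p,u)}{D(Q\,\|\,\pi_{p,u})}\ \ge\ 1-46\,q\,\bigl((r+2)\log_2(1/q)\bigr)^{3/2}.
\]
For fixed $r$ the right side tends to one as $Q$ approaches the boundary of the simplex. In this worst-case sense the Kullback--Leibler gap remains optimal, although it is no longer the only possible gap.
\end{remark}

\begin{remark}[The role of regularity]
For $r=0$, regularity assumptions make no difference to the answer \cite{Rubin}. For general finite $r$ and fixed $Q$ they decide it. Real-analytic bounds achieve every factor $\theta\in(0,1)$. Bounds that are concave in $u$, or given by formulas as in Theorem~\ref{thm:osc}, achieve none.
\end{remark}

\begin{remark}[Scope]
The rank measures departure from separability, and is not a lower bound on computation. Indeed $\Psi_p(u)$ is the logarithm of a sum of only $n$ products, and our construction is not proposed as an algorithm. Theorem~\ref{thm:main} leaves open the exact power of $L$, the constant multiplying $\sqrt n$, and the dependence on $\theta$.
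\end{remark}

\end{document}
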